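\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[top=1in,bottom=1in,left=1.1in,right=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A sharp momentum threshold for residual-based\\ Kaczmarz methods with t-product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The residual-based tensor Kaczmarz method with heavy ball momentum of Ji, Sun and Yin uses an adaptive parameter that makes consecutive steps orthogonal. It is determined here how much of this momentum is safe. When the parameter is multiplied by a constant $\theta\in[0,1]$, the method converges for every consistent system if and only if $\theta\le 1/2$. For the published choice $\theta=1$, it converges whenever the condition number is below $1+\sqrt2$, whereas every tensor with condition number at least $10$ has a right-hand side for which it diverges. The convergence result follows from the exact worst-case factor for $\theta=1$ over all surrogate hyperplanes with a prescribed progress per projection. An explicit system of size $1\times1\times2$ attains the largest possible asymptotic growth factor, $\sqrt5/2$.
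\end{abstract}

\noindent\textbf{Keywords.} Tensor linear systems, T-product, Kaczmarz methods, Adaptive momentum, Divergence.

\section{Introduction}\label{sec1}

Consider a consistent system of real tensor equations
\begin{equation}\label{eq:sys}
\A*\X=\B,
\end{equation}
with a nonzero coefficient tensor $\A\in\R^{n_1\times n_2\times n_3}$, an unknown $\X\in\R^{n_2\times\ell\times n_3}$ and a right-hand side $\B\in\R^{n_1\times\ell\times n_3}$. Here $*$ is the t-product of Kilmer and Martin \cite{KM}.

Kaczmarz methods were brought to \eqref{eq:sys} by Ma and Molitor \cite{MM}. Iterations of this kind are often combined with the heavy ball momentum of Polyak \cite{Polyak}, with either a constant parameter \cite{LR} or an adaptive one \cite{JH,LLY,LW,ZHSX}.

Recently, Ji, Sun and Yin \cite{JSY} extended the surrogate hyperplane method of \cite{WY} to a residual-based tensor Kaczmarz method (RTK), and added a momentum term to it (RTK-HB). Their parameter $\gamma_k$ is obtained from the error-minimizing one by dropping an inner product that contains the solution. RTK-HB was the fastest method in their tests, and the same parameter has since been used with greedy residuals by Li, Shen, Shao and Yin \cite{LSSY}. However, \cite[Theorem 3.2]{JSY} assumes $0\le\gamma_k<\gamma_*$ for a small constant $\gamma_*$, and the analysis in \cite{LSSY} starts from an assumed bound on $|\gamma_k|$. The formula for $\gamma_k$ enforces neither bound.

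Two earlier constructions are close to this one. Camerini, Fratta and Maffioli \cite{CFM} subtract from a subgradient a multiple of its component along the previous direction. They do so only when this component is negative, and they compute the step length afterwards, whereas RTK-HB computes it beforehand. Zeng, Han, Su and Xie \cite{ZHSX} and Lorenz and Winkler \cite{LW} show that error-minimizing momentum can be implemented without knowing the solution. Minimizing over the step length as well gives a conjugate gradient method \cite{GTD,ZHSX}. These results rest on a monotone decrease of the error, which RTK-HB does not have. On the negative side, the well-known cycle of the heavy ball method in \cite{LRP} concerns constant parameters and a nonquadratic objective.

In this paper, it is asked which fraction $\theta\in[0,1]$ of the momentum of RTK-HB can be used on all systems. The answer is that exactly the fractions $\theta\le1/2$ can. For these, linear convergence is proved with no assumption on $\gamma_k$. For each $\theta>1/2$, every sufficiently ill-conditioned tensor has a right-hand side for which the error grows geometrically, and for RTK-HB itself any condition number of at least $10$ suffices. Furthermore, the exact worst-case factor for $\theta=1$ is found over all surrogate hyperplanes with a prescribed progress per projection. It shows that RTK-HB converges for condition numbers below $1+\sqrt2$. These results concern stability, and no speed-up over RTK or conjugate gradients is claimed.

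The rest of the paper is arranged in four sections. Notation is fixed in Section \ref{sec2}, and the convergence and divergence theorems are proved in Section \ref{sec3}. Two extremal examples are worked out in Section \ref{sec4}, and Section \ref{sec5} concludes.

\section{Preliminaries of Tensor}\label{sec2}

In this section, the facts about the t-product that are needed later are collected from \cite{KM}.

\begin{definition}[t-product]
Let $A_1,\dots,A_{n_3}$ be the frontal slices of $\A$, and let $\mathrm{bcirc}(\A)$ be the block circulant matrix with these slices as its first block column. Let $\mathrm{unfold}$ stack the frontal slices of a tensor vertically, and let $\mathrm{fold}$ be its inverse. Then
\[
\A*\X=\mathrm{fold}\bigl(\mathrm{bcirc}(\A)\,\mathrm{unfold}(\X)\bigr).
\]
The transpose $\A^T$ is the tensor with $\mathrm{bcirc}(\A^T)=\mathrm{bcirc}(\A)^T$.
\end{definition}

\begin{definition}[Condition number]
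Let $\sigma_{\max}$ and $\sigma_{\min}$ be the largest and the smallest nonzero singular values of $\mathrm{bcirc}(\A)$. The condition number of $\A$ is $K=\sigma_{\max}/\sigma_{\min}$.
\end{definition}

Throughout, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Frobenius inner product and norm. The space
\[
\V=\{\A^T*\eta:\ \eta\in\R^{n_1\times\ell\times n_3}\}
\]
contains exactly one solution $\X_*$ of \eqref{eq:sys}, the one of minimum norm. Elements of $\V$ are written in lowercase letters when only the Euclidean structure matters. The operator $He=\A^T*\A*e$ is self-adjoint on $\V$, and its extreme eigenvalues are $\sigma_{\min}^2$ and $\sigma_{\max}^2$. The Kantorovich inequality is used in the same form as in \cite{JSY}:
\begin{equation}\label{eq:kant}
\frac{\ip{e}{He}^2}{\|He\|^2}\ge q_{\A}\|e\|^2\quad(0\ne e\in\V),
\qquad q_{\A}=\frac{4K^2}{(1+K^2)^2}.
\end{equation}

\section{Residual-based tensor Kaczmarz methods with scaled momentum}\label{sec3}

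A weight tensor $\eta_k$ with $\A^T*\eta_k\ne0$ defines the surrogate hyperplane $\ip{\eta_k}{\A*\X}=\ip{\eta_k}{\B}$. The step length that projects $\X_k$ onto this hyperplane and the momentum parameter of \cite{JSY} are
\begin{equation}\label{eq:par}
\alpha_k=\frac{\ip{\eta_k}{\B-\A*\X_k}}{\|\A^T*\eta_k\|^2},\qquad
\gamma_k=-\alpha_k\frac{\ip{\A^T*\eta_k}{\X_k-\X_{k-1}}}{\|\X_k-\X_{k-1}\|^2}.
\end{equation}
As in \cite{LSSY}, $\gamma_k=0$ is taken when $\X_k=\X_{k-1}$. Scaling the momentum by $\theta$ gives Algorithm \ref{alg}. With the \emph{residual weight} $\eta_k=\B-\A*\X_k$, it is RTK for $\theta=0$ and RTK-HB for $\theta=1$.

\begin{algorithm}[!htbp]
\caption{Tensor Kaczmarz method with scaled heavy ball momentum}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\A$, $\B$, $\theta\in[0,1]$, $\X_{-1}=\X_0=0$.
\FOR{$k=0,1,2,\ldots$, as long as $\A*\X_k\neq\B$}
\STATE Choose a weight $\eta_k$ and compute $\alpha_k$, $\gamma_k$ by \eqref{eq:par}.
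\STATE Update: $\X_{k+1}=\X_k+\alpha_k\A^T*\eta_k+\theta\gamma_k(\X_k-\X_{k-1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Define
\[
e_k=\X_k-\X_*,\qquad p_k=-\alpha_k\A^T*\eta_k,\qquad s_k=e_k-e_{k+1}.
\]
These tensors lie in $\V$, and $p_k$ is the orthogonal projection of $e_k$ onto the line spanned by $\A^T*\eta_k$. Let $u_k=s_{k-1}/\|s_{k-1}\|$, with $u_k=0$ if $s_{k-1}=0$. In particular $u_0=0$. With $a_k=\ip{e_k}{u_k}$ and $b_k=\ip{p_k}{u_k}$, the update reads
\begin{equation}\label{eq:step}
s_k=p_k-\theta b_ku_k .
\end{equation}
The weights are said to have \emph{progress} $q\in(0,1]$ if
\begin{equation}\label{eq:q}
\|p_k\|^2\ge q\|e_k\|^2\quad\text{for all }k.
\end{equation}
By \eqref{eq:kant}, the residual weight has progress $q_{\A}$.

The analysis starts from three identities for a single step.

\begin{lemma}\label{lem:id}
Let $d_k=(2-\theta)b_k-a_k$. Then
\begin{gather}
\|s_k\|^2=\|p_k\|^2-\theta(2-\theta)b_k^2,\qquad a_{k+1}\|s_k\|=\theta b_kd_k,\label{eq:id1}\\
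\|e_{k+1}\|^2=\|e_k\|^2-\|p_k\|^2+\frac{\theta}{2-\theta}\,(a_k^2-d_k^2).\label{eq:id2}
\end{gather}
\end{lemma}

\begin{proof}
The first identity follows from \eqref{eq:step}. Since $\ip{e_k}{p_k}=\|p_k\|^2$, it holds that $\ip{e_k}{s_k}=\|p_k\|^2-\theta a_kb_k$. Hence
\[
a_{k+1}\|s_k\|=\ip{e_k}{s_k}-\|s_k\|^2=\theta b_kd_k
\]
and
\[
\|e_k-s_k\|^2=\|e_k\|^2-\|p_k\|^2+2\theta a_kb_k-\theta(2-\theta)b_k^2.
\]
Completing the square in $b_k$ gives \eqref{eq:id2}.
\end{proof}

These identities give convergence for any fraction up to one half.

\begin{theorem}\label{thm:half}
Let $0\le\theta\le1/2$, and let the weights have progress $q$. Then the iterates of Algorithm \ref{alg} satisfy
\begin{equation}\label{eq:half}
\|\X_k-\X_*\|^2\le\Bigl(1-\frac{2-\theta}{2}\,q\Bigr)^k\|\X_0-\X_*\|^2 .
\end{equation}
In particular, RTK-HB with $\gamma_k/2$ in place of $\gamma_k$ converges for every consistent system, and the factor in \eqref{eq:half} is $1-\frac34q_{\A}$.
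\end{theorem}

\begin{proof}
Let $V_k=\|e_k\|^2+\frac{\theta}{2-\theta}a_k^2$. By \eqref{eq:id2},
\[
V_{k+1}=V_k-\|p_k\|^2-\frac{\theta}{2-\theta}\,(d_k^2-a_{k+1}^2).
\]
Since $\theta\le1/2$ and $|b_k|\le\|p_k\|$, it holds that
\begin{equation}\label{eq:test}
2\theta b_k^2\le\|p_k\|^2 .
\end{equation}
Then \eqref{eq:id1} gives $\|s_k\|^2\ge\theta^2b_k^2$, and therefore $a_{k+1}^2\le d_k^2$. This also holds if $s_k=0$, because then $a_{k+1}=0$. Consequently,
\[
V_{k+1}\le V_k-\|p_k\|^2\le V_k-q\|e_k\|^2 .
\]
The claim follows from $\|e_k\|^2\le V_k\le\frac{2}{2-\theta}\|e_k\|^2$ and $V_0=\|e_0\|^2$.
\end{proof}

Theorem \ref{thm:half} covers the greedy weights of \cite{LSSY}, which have progress $1/(2K^2)$ by the proof of Theorem 3.4 there. For random weights that satisfy \eqref{eq:q} in conditional expectation, the same argument gives \eqref{eq:half} in expectation.

The proof also yields a safeguard for $1/2<\theta\le1$, since \eqref{eq:test} can be tested during the iteration. If the momentum is omitted whenever the test fails, then $a_{k+1}=0$ and $V_{k+1}=\|e_k\|^2-\|p_k\|^2$ at those steps, so \eqref{eq:half} remains valid.

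Without a safeguard, no fraction above one half is safe. To show this, the iteration with the residual weight is restricted to a plane. Low-dimensional dynamics of the related Polyak step without momentum are studied in \cite{HGJUZ,OD}.

Let $K>1$ and $\eps=1/K$. Take coordinates in the plane spanned by two orthonormal eigenvectors of $H$ for $\sigma_{\min}^2$ and $\sigma_{\max}^2$. Any $e_0$ in this plane is the initial error for $\B=-\A*e_0$, and all $e_k$ stay in the plane. Scaling $H$ does not change $p_k$, so it may be assumed that $H=\mathrm{diag}(\eps^2,1)$ there. Write
\[
e_k=x_k\bigl(1,\,(-1)^k\eps\tau_k\bigr),\qquad u_k\parallel\bigl(T_k,\,(-1)^k\bigr).
\]
In what follows, the index $k$ is dropped and a prime marks the index $k+1$. Put
\begin{gather*}
h=\frac{1+\tau^2}{(\eps^2+\tau^2)(1+T^2)},\\
N=\theta T\tau-\eps\bigl(1+(1-\theta)T^2\bigr),\qquad
M=(1-\theta+T^2)\tau-\theta\eps T .
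\end{gather*}
For even $k$, it holds that $p=x\eps h(1+T^2)(\eps,\tau)$, and \eqref{eq:step} gives $s=x\eps h(-N,M)$. The case of odd $k$ follows by reflecting the second coordinate. Hence, as long as the denominators are nonzero,
\begin{equation}\label{eq:map}
\tau'=\frac{hM-\tau}{1+\eps hN},\qquad T'=\frac NM,\qquad \frac{x'}{x}=1+\eps hN .
\end{equation}
The first step has no momentum. If $\tau_0\ne0$, then $u_1\parallel(\eps,\tau_0)$ and $0\ne e_1\perp u_1$, so $\tau_1=1/\tau_0$. Thus every state
\begin{equation}\label{eq:start}
\tau_1\neq0,\qquad T_1=-\eps\tau_1
\end{equation}
is produced by some right-hand side.

A standard covering argument from one-dimensional dynamics is recalled next.

\begin{lemma}\label{lem:cover}
Let $I=[t_-,t_+]$ with $t_-<t_+$, let $D\subset\R$, and let $F:I\times D\to\R\times D$ be continuous. Suppose that the first component of $F$ is at most $t_-$ on one of the sides $\{t_\pm\}\times D$, and at least $t_+$ on the other. Let $\Gamma$ be a continuous curve in $\R\times D$ whose first component takes a value at most $t_-$ and a value at least $t_+$. Then some point of $\Gamma$ has its whole forward orbit in $I\times D$.
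\end{lemma}

\begin{proof}
On some compact parameter interval $J_0$, the curve lies in $I\times D$ and joins the two sides. The curve $F\circ\Gamma$ on $J_0$ satisfies the hypothesis again. Induction gives nonempty compact intervals $J_0\supset J_1\supset\cdots$ with $F^j(\Gamma(J_j))\subset I\times D$. Any parameter in their intersection gives the required point.
\end{proof}

With this lemma, the converse of Theorem \ref{thm:half} is obtained.

\begin{theorem}\label{thm:div}
For every $\theta\in(1/2,1]$ there is a number $K_\theta$ with the following property. For every tensor $\A$ with $K\ge K_\theta$, there are a consistent right-hand side $\B$ and a constant $c_0>0$ such that Algorithm \ref{alg} with the residual weight satisfies
\[
\|\X_k-\X_*\|\ge c_0\,(1+K^{-2})^k\qquad\text{for all }k.
\]
For RTK-HB, one may take $K_1=10$.
\end{theorem}

\begin{proof}
It suffices to find an orbit of \eqref{eq:map} that starts from \eqref{eq:start} and has $x_{k+1}/x_k\ge1+\eps^2$ for all large $k$. In each of two cases, a rectangle is constructed in which $x_k$ grows, and then a curve of initial states is shown to cross it.

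\medskip\noindent
\emph{Case $1/2<\theta<1$: the rectangle.}
At $\eps=0$, the map \eqref{eq:map} is
\begin{equation}\label{eq:lim}
\tau'=\frac{\omega}{\tau}-(1-\omega)\tau,\qquad T'=\frac{\theta T}{1-\theta+T^2},
\qquad\text{where }\ \omega=1-\frac{\theta}{1+T^2}.
\end{equation}
Let $\bar T=(1-\theta)^{-1/2}$. For $T\in[0,\bar T]$, it holds that $T'\le\bar T/2$, and $\omega$ lies in a compact subset of $(0,1)$. Choose $t_+>0$ so large that $\tau'<0$ at $\tau=t_+$, and then $t_-\in(0,t_+)$ so small that $\tau'>t_+$ at $\tau=t_-$, both for all $T\in[0,\bar T]$. Let $I=[t_-,t_+]$.

Since $\theta>1/2$, a number $\Lambda$ with $1<\Lambda<\theta/(1-\theta)$ can be fixed. Then \eqref{eq:lim} satisfies $T'\ge\min\{\Lambda T,\delta_0\}$ on $[0,\bar T]$ for some $\delta_0>0$.

The map \eqref{eq:map} is smooth in $(\eps,\tau,T)$ near $\{0\}\times I\times[0,\bar T]$. For small $\eps$, its components therefore differ from \eqref{eq:lim} by at most $C_0\eps$ on $I\times[0,\bar T]$, where $C_0$ depends only on $\theta$. Set
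\[
C=\max\Bigl\{\frac{C_0}{\Lambda-1},\ \frac{2}{(\Lambda-1)(1-\theta)t_-},\ \frac1{1-\theta}\Bigr\},
\qquad D=[C\eps,\bar T].
\]
For small $\eps$ and $(\tau,T)\in I\times D$, it follows that
\[
C\eps\le\min\{\Lambda C\eps,\delta_0\}-C_0\eps\le T'\le\bar T .
\]
The strict inequalities at $t_\pm$ persist, so Lemma \ref{lem:cover} applies to $I\times D$. Moreover, $hM$ tends uniformly to $\omega(\tau+1/\tau)\ge2(1-\theta)$. Hence, on $I\times D$ and for small $\eps$,
\[
x'/x=1+\eps hMT'\ge1+(1-\theta)C\eps^2\ge1+\eps^2 .
\]

\noindent
\emph{Case $1/2<\theta<1$: the crossing.}
Put $T=\eps\mu$. As $\eps\to0$, the map \eqref{eq:map} in the variables $(\tau,\mu)$ converges, uniformly on compact subsets of $\{\tau\ne0\}$, to
\begin{equation}\label{eq:lim2}
\tau'=\frac{1-\theta}{\tau}-\theta\tau,\qquad
\mu'=\frac{\theta}{1-\theta}\,\mu-\frac1{(1-\theta)\tau},
\end{equation}
and $x'/x\to1$. On $\R\setminus\{0\}$, the first map in \eqref{eq:lim2} has the continuous right inverse
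\[
g(t)=-\frac{t+\operatorname{sgn}(t)\sqrt{t^2+4\theta(1-\theta)}}{2\theta},
\]
which reverses signs and satisfies $|g(t)|\ge|t|/\theta$. Fix an odd $j$ with $t_-\theta^{-j}\ge4C$. For $t\in[t_-/2,\,2t_+]$, take the initial state \eqref{eq:start} with $\tau_1=g^j(t)$, where $g^j$ is the $j$th iterate of $g$. Then $\mu_1=-\tau_1\ge2C$.

Under \eqref{eq:lim2}, it holds that $\tau_{j+1}=t$ and $|\tau_i|\ge t_-/2$ for $i\le j+1$. By induction and the choice of $C$,
\[
\mu_{i+1}\ge\Lambda\mu_i-(\Lambda-1)C\ge2C\qquad(i\le j).
\]
The number $j$ does not depend on $\eps$. So for all small $\eps$, the true states $(\tau_{j+1},T_{j+1})$ form a continuous curve in $\R\times D$ which runs from $\tau<t_-$ to $\tau>t_+$. Lemma \ref{lem:cover} completes this case.

\medskip\noindent
\emph{Case $\theta=1$: the rectangle.}
Now $M=TN$, so $T'=1/T$. This rule describes the algorithm even when $N=0$. In that event $s=0$ and $p'=p\parallel u$. The algorithm next takes the full step $p'$, and \eqref{eq:step} gives the same step with a unit vector $u'\perp u$.

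Put $\kappa=K^2$, $v=T\tau/\eps$ and $w=T^2$. Then \eqref{eq:map} becomes
\begin{equation}\label{eq:vw}
v'=\frac{\delta-v/w}{1+\delta/\kappa},\qquad w'=\frac1w,\qquad \frac{x'}x=1+\frac\delta\kappa,
\qquad \delta=\frac{(\kappa w+v^2)(v-1)}{(1+w)(w+v^2)} .
\end{equation}
Multiplying the numerator and denominator of $v'$ by $(1+w)(1+v^2/w)$ gives $v'=P/Q$, where
\begin{align*}
P(v,w)&=(\kappa-1)(v-1)-\Bigl(1+\frac vw\Bigr)\Bigl(1+\frac{v^2}w\Bigr),\\
Q(v,w)&=w+v+v^2\Bigl(1+\frac1w+\frac{v-1}{\kappa w}\Bigr).
\end{align*}
If $v\ge1-\kappa w$, then $Q\ge w+v+v^2/w>0$. In that range, $v'\ge2$ is equivalent to $\Phi\ge0$, where
\[
\Phi(v,w)=P-2Q=\Bigl(\kappa-3-\frac{2v^2}{\kappa w}\Bigr)(v-1)-\Bigl(3+2w+\frac vw\Bigr)\Bigl(1+\frac{v^2}{w}\Bigr).
\]
The function $\Phi$ is concave in $v$ for $v\ge1$.

Let $L=K/4\ge5/2$, $I=[1,2]$ and $D=[1/L,L]$. At $v=1$, it holds that $v'=-1/w<1$. At $v=2$ and $w\in D$,
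\begin{equation}\label{eq:two}
\Phi(2,w)=\kappa-14-2w-\frac{14}w-\frac8{w^2}-\frac8{\kappa w}
\ge8L^2-14L-14-\frac5{2L}\ge0 .
\end{equation}
So Lemma \ref{lem:cover} applies to $I\times D$. If $v,v'\in I$, then $\delta\ge0$ and $\delta=v/w+v'(1+\delta/\kappa)\ge1$. Hence $x'/x\ge1+\eps^2$ along any orbit that stays in $I\times D$.

\medskip\noindent
\emph{Case $\theta=1$: the crossing.}
The initial states \eqref{eq:start} have $v_1=-\kappa w_1$, with $w_1>0$ arbitrary. By \eqref{eq:vw},
\[
\frac{x_2}{x_1}=\frac{w_1(\kappa-1)^2}{(1+w_1)(1+\kappa^2w_1)}>0,\qquad v_2=\kappa .
\]
Take $W=w_2\in[1,L]$ as the parameter. One more step gives $v_3=-y$, where
\[
y=\frac{\kappa\bigl(\kappa^2-W(W-1)\kappa+2W^2+W\bigr)}{W\bigl((W+2)\kappa^2+(W-1)\kappa+W^2\bigr)} .
\]
Since $1\le W^2\le\kappa/16$, it holds that $0<y\le\kappa/(2W)$. Thus $v_3\ge1-\kappa w_3$, and
\begin{equation}\label{eq:v4}
v_4=\frac{W^2y^3-\kappa(y+1)-y(Wy-W-1)}{1/W-y+y^2\bigl(1+W-W(y+1)/\kappa\bigr)}
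\end{equation}
has a positive denominator and is continuous on $[1,L]$.

At $W=1$, it holds that $y\ge\kappa/3$. The numerator in \eqref{eq:v4} is at least $y^2(y-5)$ and the denominator is at most $2y^2$. So $v_4\ge(K^2-15)/6\ge K$. It follows that $P(v_4,1)<0$, that is, $v_5<0$.

At $W=L$, substituting $\kappa=16L^2$ gives
\[
y=\frac{3840L^3+256L^2+32L+16}{256L^3+512L^2+16L-15},
\qquad 8\le y\le\frac{15L+1}{L+2}\le\frac32L+5 .
\]
After clearing denominators, these three inequalities read
\[
1792L^3-3840L^2-96L+136\ge0,\quad 208L^2-289L-47\ge0,\quad 3L^2-14L+18\ge0,
\]
and they hold for $L\ge5/2$. In particular $(y+1)/(16L)\le1/4$. So the denominator in \eqref{eq:v4} is at least $(L+\frac12)y^2$, while the numerator is at most $L^2(y^3-16y)$. Since
\[
y-\frac{16}y\le\frac54y-4\le\frac{15}8L+\frac94\le\frac{12}5\Bigl(L+\frac12\Bigr),
\]
it follows that $v_4\le2.4L^2$. With exact decimal coefficients,
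\[
\Phi(2.4L^2,L)=13.056L^4-19.008L^3-23.2L^2-3.68L>0\qquad(L\ge5/2).
\]
By \eqref{eq:two} and concavity, $\Phi(v,L)\ge0$ for all $v\in[2,\,2.4L^2]$.

Let $W_*$ be the smallest $W\in[1,L]$ with $v_4=2$, and let $W_*=L$ if there is none. On $[1,W_*]$, it holds that $v_4\ge2$, so $v_5$ is continuous. In both cases $\Phi(v_4,W_*)\ge0$ at $W=W_*$, so $v_5\ge2$ there. The curve $(v_5,w_5)=(v_5,1/W)$ thus lies in $\R\times D$ and runs from $v<0$ to $v\ge2$. Lemma \ref{lem:cover} completes the proof.
\end{proof}

It remains to determine what can be guaranteed for the full momentum. For $0<q<1$, define
\begin{equation}\label{eq:lambda}
\lambda(q)=\sqrt{1-\bar q}\;\frac{\sqrt{\bar q}+\sqrt{\bar q+4}}{2},\qquad \bar q=\max\{q,1/6\}.
\end{equation}
Note that $\lambda(q)=\sqrt5/2$ for $q\le1/6$. The next theorem shows that $\lambda(q)$ is the exact worst-case factor over all weights with progress $q$.

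\begin{theorem}\label{thm:full}
Let $\theta=1$, and let the weights have progress $q\in(0,1)$. Then the iterates of Algorithm \ref{alg} satisfy
\[
\|\X_k-\X_*\|\le\lambda(q)^k\,\|\X_0-\X_*\| .
\]
Conversely, if $\dim\V\ge2$ and $\B\ne0$, then there are weights with progress $q$ for which $\|e_{k+1}\|/\|e_k\|\to\lambda(q)$. Moreover, $\lambda(q)<1$ if and only if $q>1/2$. In particular, RTK-HB converges linearly for every consistent system with $K<1+\sqrt2$.
\end{theorem}

\begin{proof}
Let $c=\sqrt{\bar q}$ and $\rho=\sqrt{1-\bar q}$, and let $m>1$ solve $m^2=1+cm$. Then $\lambda=\rho m$ is the positive root of $\lambda^2=\rho c\lambda+\rho^2$. So $\lambda<1$ if and only if $\rho c+\rho^2<1$, which means $q>1/2$. Also, $q_{\A}>1/2$ if and only if $K<1+\sqrt2$. For $K=1$ the first step is exact.

For the upper bound, let $U_k=\|e_k\|^2+c^2a_k^2/\rho^2$. Since $U_0=\|e_0\|^2$, it suffices to prove $U_{k+1}\le\lambda^2U_k$. Normalize $\|e_k\|=1$, and write
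\[
p_k=\cos\psi\,f_1,\qquad e_k-p_k=\sin\psi\,f_2
\]
with orthonormal $f_1,f_2$, enlarging the space if $\dim\V=1$. Put $S=\sin^2\psi\le1-q$ and $\xi_i=\ip{u_k}{f_i}$. Then $\xi_1^2+\xi_2^2\le1$ and
\[
a:=a_k=\xi_1\cos\psi+\xi_2\sin\psi,\qquad b_k=\xi_1\cos\psi,\qquad d_k=-\xi_2\sin\psi .
\]
By \eqref{eq:id1}, $\|s_k\|^2=(1-\xi_1^2)\cos^2\psi\ge\xi_2^2\cos^2\psi$, and hence $a_{k+1}^2\le S\xi_1^2$. Together with \eqref{eq:id2}, this gives
\[
U_{k+1}-\lambda^2U_k\le G(\xi):=a^2+S\Bigl(1-\xi_2^2+\frac{c^2}{\rho^2}\xi_1^2\Bigr)-\lambda^2\Bigl(1+\frac{c^2}{\rho^2}a^2\Bigr).
\]
The function $G$ is a constant plus a quadratic form in $\xi$. The constant $S-\lambda^2$ is negative, because $S\le\rho^2$ if $q\ge1/6$, and $\lambda>1$ otherwise. So it suffices to prove $G\le0$ on the unit circle.

On the circle, put $\zeta=\xi_1\sin\psi-\xi_2\cos\psi$. Then $\zeta^2+a^2=1$ and $\xi_1=\zeta\sin\psi+a\cos\psi$. By the Cauchy--Schwarz inequality,
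\begin{align*}
G&=\rho^{-2}\bigl(\zeta\sin^2\psi+a\sin\psi\cos\psi\bigr)^2-\bigl(m^2\rho^2\zeta^2+cm\,a^2\bigr)\\
&\le\bigl(\chi(S)-1\bigr)\bigl(m^2\rho^2\zeta^2+cm\,a^2\bigr),
\qquad \chi(S)=\frac{S^2}{\rho^4m^2}+\frac{S(1-S)}{\rho^2cm}.
\end{align*}
The derivative $\chi'$ is affine, and
\[
\chi(\rho^2)=1,\qquad \chi'(0)>0,\qquad \chi'(\rho^2)=\frac{2cm-1}{\rho^2cm}.
\]
The product $cm$ increases with $\bar q$ and equals $1/2$ at $\bar q=1/6$. If $q\ge1/6$, then $\chi$ is increasing on $[0,\rho^2]$, which contains $S$. If $q<1/6$, then $\rho^2$ is the global maximum point of $\chi$. In both cases $\chi(S)\le1$, which proves the upper bound.

For the converse, note that every direction in $\V$ has the form $\A^T*\eta$. Fix a plane containing $e_0$, and always take $p_k$ in this plane at the angle $\arcsin\rho$ to $e_k$. For $u_k\ne0$, write $e_k=a_ku_k+\zeta_ku_k^\perp$, where $u_k^\perp$ is a unit normal to $u_k$. The two choices of $p_k$ give
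\[
e_{k+1}=a_ku_k+(\rho^2\zeta_k\pm\rho c\,a_k)\,u_k^\perp .
\]
Choose the sign for which the absolute values add. If $s_k\ne0$, then $u_{k+1}=\pm u_k^\perp$, so that
\[
|\zeta_{k+1}|=|a_k|,\qquad |a_{k+1}|=\rho^2|\zeta_k|+\rho c\,|a_k| .
\]
Here $a_1=\zeta_2=0$, and $s_0,s_1,s_2$ are nonzero. The ratios $z_k=|a_k/\zeta_k|$ satisfy $z_3=\rho c$ and $z_{k+1}=\rho c+\rho^2/z_k$. They converge to $\lambda$ from any positive value of $z_3$, and then so does $\|e_{k+1}\|/\|e_k\|$.

A zero step occurs only if some $z_k$ equals $c/\rho$. The recursion is injective, so only countably many values of $z_3$ lead to this. They are avoided by slightly decreasing the angle at $k=2$, which preserves \eqref{eq:q}.
\end{proof}

\section{Numerical Examples}\label{sec4}

In this section, two examples show that the residual weight itself reaches the bound of Theorem \ref{thm:full} at both ends: exactly for one value $q<1/6$, and asymptotically as $q\to1$. The calculations are exact or use rigorous enclosures. No timing experiments are reported.

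Both examples concern RTK-HB with $\dim\V=2$. Take an orthonormal basis whose first element is parallel to $\A^T*\B$, and write
\[
H=\begin{pmatrix}h_1&\beta\\ \beta&h_2\end{pmatrix},\qquad\beta>0 .
\]
Consecutive steps are orthogonal, so step $k$ changes only the first coordinate if $k$ is even, and only the second if $k$ is odd. Call this coordinate active. Let $\hat h$ be its diagonal entry in $H$, and let $\check h$ be the other diagonal entry.

With the active coordinate listed first, write $e_k\parallel(1,-r_k)$. The step replaces the active coordinate by that of $e_k-p_k$, which is the projection of $e_k$ onto the normal of $(\hat h-\beta r_k,\ \beta-\check hr_k)$. Moreover, $e_1$ and $e_2$ lie on the second axis. This gives
\begin{equation}\label{eq:r}
r_3=\frac{h_2\beta}{h_2^2+\beta^2},\qquad
r_{k+1}=\frac{(\beta-\check hr_k)\bigl(\beta(1-r_k^2)+(\hat h-\check h)r_k\bigr)}
{r_k\bigl((\hat h-\beta r_k)^2+(\beta-\check hr_k)^2\bigr)} .
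\end{equation}
The active coordinate of $e_{k+1}$ is $-r_k$ times the active coordinate of $e_k$.

\begin{example}\label{ex:div}
Let $\A,\B\in\R^{1\times1\times2}$ have the frontal slices
\[
\A=(3,\ \sqrt5),\qquad \B=(3,\ -\sqrt5).
\]
Then $K=(7+3\sqrt5)/2<6.86$ and $q_{\A}=4/49$. It is shown below that RTK-HB satisfies
\[
\frac{\|e_{k+1}\|}{\|e_k\|}\longrightarrow\frac{\sqrt5}2=\lambda(q_{\A}).
\]
By Theorem \ref{thm:full}, no system has a larger asymptotic growth factor.

Here $\A^T*\B=(4,0)$, $h_1=h_2=14$ and $\beta=6\sqrt5$. With $r_k=\sqrt5z_k$, the recursion \eqref{eq:r} becomes
\[
z_3=\frac{21}{94},\qquad z_{k+1}=F(z_k),\qquad
F(z)=\frac{3(1-5z^2)(3-7z)}{z\bigl((7-15z)^2+5(3-7z)^2\bigr)} .
\]
Thus $z_4=895185/1461418$. Each later interval in Table \ref{tab} follows from the preceding one by bounding every factor of $F$ by its values at the endpoints.

\begin{table}[!htbp]
\centering
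\caption{Enclosures of $z_k$ in Example \ref{ex:div}.}\label{tab}
\begin{tabular}{cll}
\hline
$k$ & lower bound & upper bound\\
\hline
4 & 0.61254548 & 0.61254549\\
5 & 0.4224216 & 0.4224218\\
6 & 0.073279 & 0.073284\\
7 & 1.5069 & 1.5072\\
8 & 0.2942 & 0.2948\\
9 & 0.484 & 0.494\\
\hline
\end{tabular}
\end{table}

Direct expansion gives
\[
F\Bigl(\frac12+t\Bigr)-\frac12=-t\,\frac{2+120t+520t^2}{3+106t+1140t^2+1880t^3}.
\]
The denominator minus the numerator is $1-14t+620t^2+1880t^3$, and their sum is $5+226t+1660t^2+1880t^3$. Both are positive for $|t|\le0.02$, so the fraction is bounded in absolute value by a constant less than one there. Since $z_9\in(0.48,0.52)$, it follows that $z_k\to1/2$ and $r_k\to\sqrt5/2$, which proves the claim.

The divergence is stable under perturbation of the data. Indeed, $F$ maps $[0.48,0.52]$ into its interior. For all $\A,\B\in\R^{1\times1\times2}$ near the given ones, the two maps in \eqref{eq:r} do so as well, and $z_9$ still lies in this interval. Then $r_k>1.07$ for all $k\ge9$.

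Since there is only one horizontal slice, the greedy momentum method of \cite{LSSY} coincides with RTK-HB on these systems and diverges too. With halved momentum, Theorem \ref{thm:half} gives $\|e_k\|^2\le(46/49)^k\|e_0\|^2$ for the unperturbed system.
\end{example}

\begin{example}
Let $\phi=(1+\sqrt5)/2$. For $q\ge1/6$, formula \eqref{eq:lambda} gives $\lambda(q)\le\phi\sqrt{1-q}$, while RTK contracts the error by at least the factor $\sqrt{1-q}$. This example shows that the constant $\phi$ cannot be lowered for RTK-HB, even when $K$ is arbitrarily close to one.

Fix $0<\nu\le1/3$, and let $h_1=1-\nu\beta$ and $h_2=1$. Take $n_3=\ell=1$, $\A=H^{1/2}$ and $\B=H^{-1/2}(1,0)^T$. As $\beta\to0$, the recursion \eqref{eq:r} gives in turn
\begin{gather*}
r_3=\beta+O(\beta^3),\qquad r_4=\nu\beta^2+O(\beta^3),\\
r_5=\frac1\nu+O(\beta),\qquad r_6=\frac{1-2\nu^2}{1+\nu^2}\,\beta+O(\beta^2).
\end{gather*}
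So $r_6/\beta$ tends to a point of $(2/3,1)$. In the variable $z=r/\beta$, both maps in \eqref{eq:r} converge to $z\mapsto1/z-1$, uniformly on compact sets that do not contain $0$. This limit map sends
\[
(2/3,1)\to(0,1/2)\to(1,\infty)\to(-1,0).
\]
All its negative orbits converge to $-\phi$, and it maps every small interval centered at $-\phi$ into its interior. Hence, for every $\delta>0$ and all small $\beta$, it holds that $|r_k|\ge(\phi-\delta)\beta$ for all large $k$. Therefore
\[
\liminf_{k\to\infty}\|e_k\|^{1/k}\ge(\phi-\delta)\beta,
\qquad\text{while}\qquad
\sqrt{1-q_{\A}}=\frac{\beta\sqrt{4+\nu^2}}{2-\nu\beta}.
\]
Taking $\nu$ and $\delta$ small, and then $\beta$ small, brings the ratio of these two quantities arbitrarily close to $\phi$. On these systems RTK-HB converges, but more slowly than RTK.
\end{example}

\section{Conclusion}\label{sec5}

Among the fractions $\theta\in[0,1]$ of the momentum of RTK-HB, exactly those with $\theta\le1/2$ give convergence for every consistent tensor system. With the full momentum, the worst-case factor over all weights with progress $q$ is $\lambda(q)$. RTK-HB therefore converges for $K<1+\sqrt2$, whereas it diverges for some right-hand side whenever $K\ge10$. Halving the parameter restores convergence at no extra cost per step.

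Two questions remain open. The infimum of the condition numbers at which RTK-HB can diverge lies between $1+\sqrt2$ and $(7+3\sqrt5)/2$, and its value is not determined here. Also, the right-hand sides in Theorem \ref{thm:div} are special. An open set of divergent systems is obtained only in the size $1\times1\times2$, and nothing is asserted about typical right-hand sides of large systems.

\end{document}
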